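# CUTOFF AND EXACT SIMULATION FOR COMPETITIVE LEARNING VECTOR QUANTIZATION WITH UNIFORM STIMULI ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Competitive Learning Vector Quantization algorithm (online $k$-means) with $n$ points and a constant step is a Markov chain. Its invariant distribution is not explicit, and is usually sampled by a preliminary run. We determine how long this run must be when the stimuli are uniform on $[0,1]$, the step $\varepsilon\in(0,1)$ is fixed and $n\to+\infty$. The worst-case total variation distance to equilibrium falls abruptly from 1 to 0 after

$$(1+o(1))\,\frac{2\,n^3\log n}{\pi^2\varepsilon\kappa}$$

iterations, where $\kappa\in[1,(1-\varepsilon/3)^{-2}]$ is the limit of the normalized stationary mean square gap. A monotone coupling merges all starting values in the same time, which yields an exact sampler. The chain is not reversible, its drift is nonlinear and the winning probability of a point can be arbitrarily small. The proof derives all the required properties of the invariant distribution from the dynamics.

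*Keywords:* vector quantization; cutoff; rate of convergence; exact simulation; Monte Carlo method

AMS 2020 Subject Classification: Primary 60J05; 60K35. Secondary 65C05; 62L20

## 1. Introduction and mathematical framework

A Monte Carlo computation under the stationary law of a Markov chain requires starting values with that law. They are commonly produced by a preliminary run whose length is guessed. When comparing this procedure with the shift method, Ben Alaya and Pagès [1] stressed that its bias is not controlled, and they exhibited a chain for which the bias is severe: the one-dimensional Competitive Learning Vector Quantization (CLVQ) algorithm. With only ten points and step $0.1$, preliminary runs shorter than 5000 iterations gave useless estimates.

The chain is defined as follows. For $0\le x_1\le\dots\le x_n\le1$, put $x_0:=-x_1$ and $x_{n+1}:=2-x_n$, and let

$$C_k(x):=\left(\tfrac12(x_{k-1}+x_k),\ \tfrac12(x_k+x_{k+1})\right]$$

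be the cell of the $k$th point. Given $\varepsilon\in(0,1)$ and independent stimuli $U^1,U^2,\dots$, uniform on $[0,1]$, set

$$X_k^{m+1}:=X_k^m+\varepsilon\,(U^{m+1}-X_k^m)\,\mathbf 1_{\{U^{m+1}\in C_k(X^m)\}}.\tag{1}$$

Let $\nu_n$ be the invariant distribution and

$$\operatorname{dist}_n(m):=\sup_x\sup_B|\mathbb P_x(X^m\in B)-\nu_n(B)|.$$

The classical theory keeps $n$ fixed. It provides Doeblin recurrence [4, 5], the behaviour of $\nu_n$ as $\varepsilon\to0$ [4, 11], and the cooperative structure of the mean differential equation in dimension one [2]; see [8] for a survey. We are not aware of an earlier bound on the mixing time of (1) that is polynomial in $n$.

Our purpose is to find its exact asymptotics. For fixed $\varepsilon\in(0,1)$ we prove the following.

1. The number $\kappa_n:=n^2\int(x_{i+1}-x_i)^2\,d\nu_n$ does not depend on $i$, and converges to some $\kappa=\kappa(\varepsilon)\in[1,(1-\varepsilon/3)^{-2}]$.

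2. There is a *cutoff* at
$$m_n:=\frac{2\,n^3\log n}{\pi^2\varepsilon\kappa}.\tag{2}$$
That is, for every $\eta\in(0,1)$, $\operatorname{dist}_n$ tends to 1 at $(1-\eta)m_n$ and to 0 at $(1+\eta)m_n$.

3. The cutoff time can be read from the stationary mean distortion $D_n:=\int\!\int_0^1\min_k(x_k-z)^2\,dz\,d\nu_n$, namely
$$m_n\sim\frac{n\log n}{2\pi^2\varepsilon(3-\varepsilon)D_n}.$$

4. Coupling from the past samples $\nu_n$ exactly. With probability tending to 1, it only needs two trajectories of about $(1+\eta)m_n$ moves each.

The closest earlier result is the cutoff for the adjacent walk on the simplex, due to Caputo, Labbé and Lacoin [6]; see also [7] and the earlier works [14, 19, 20]. These chains are reversible for an explicit measure, and their mean positions solve the discrete heat equation. For (1), some moves cannot be undone in one step, no formula for $\nu_n$ is available, and the equation for the mean positions is not closed. The gaps evolve much like the stick process of [9, 10], which is formally the case $\varepsilon=2$, but that process has reversible product measures.

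Three ideas replace the missing structure. First, locating each stimulus from the *midpoint* of its gap gives a coupling that preserves order and dissipates the Euclidean distance. Secondly, an induction on time scales shows that all stationary gaps have size $n^{-1+o(1)}$. It uses the homogeneity argument of Bénilan and Crandall [3]. Thirdly, the exact relaxation rate is found by comparing the chain locally with dilated stationary copies. This is a quantitative probabilistic form of Minty's monotonicity method [15] and of compensated compactness [16]. We also borrow Nash's argument [17] in Section 3.2, Wilson's test function [20] for the lower bound, and the sticky coupling and area supermartingale of [6, 7] in Section 5.

Section 2 sets up the coupling. Section 3 studies the invariant distribution, and Section 4 gives the rate of convergence of the positions. The cutoff is proved in Section 5 and applied to simulation in Section 6. Throughout, $c$ and $C$ denote positive constants that may depend on $\varepsilon$ but not on $n$, and $n$ is large.

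## 2. Some background

### 2.1. The algorithm as a system of gaps

We allow an interval $[0,M]$ of any length, called the *mass*. For $0\le x_1\le\dots\le x_n\le M$, put $x_0:=-x_1$, $x_{n+1}:=2M-x_n$ and

$$g_i=g_i(x):=x_{i+1}-x_i,\qquad 0\le i\le n.$$

Let $w_0=w_n:=1/2$ and $w_i:=1$ otherwise. Then $x_k=\sum_{i<k}w_ig_i$ and $\sum_iw_ig_i=M$.

Let the stimuli fall at unit rate per unit length, and describe each one by its distance $v$ from the midpoint of its gap. This gives the following construction. To each gap $i$, and each of its endpoints among $x_1,\dots,x_n$, attach an independent unit Poisson process on $\mathbb R_+^2$. At an atom $(t,v)$, *that endpoint moves into the gap by $\varepsilon(g_i/2-v)_+$.* We denote the process by $x(t)$, its generator by $L$ and its semigroup by $P_t$.

If $x(t)$ has mass $M$, then $\lambda x(\lambda t)$ is the process with mass $\lambda M$. Unless otherwise stated, $M=n$. In that case $x(t)$ has the law of $nX^{N_t}$, where $N$ is an independent Poisson process of rate $n$.

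Set $a:=\varepsilon/8$. Integration in $v$ gives

$$Lx_k=a(g_k^2-g_{k-1}^2),\tag{3}$$

and shows that the squared moves of $x_k$ accumulate at rate $(a\varepsilon/3)(g_{k-1}^3+g_k^3)$.

For vectors indexed by the points and by the gaps, respectively, we use

$$\langle h,h'\rangle:=\frac1n\sum_{k=1}^nh_kh'_k,\qquad \langle d,d'\rangle:=\frac1n\sum_{i=0}^nw_id_id'_i.$$

The associated norms are written $\|\cdot\|$, and $\langle d\rangle:=\langle d,1\rangle$. Let $(\nabla h)_i:=h_{i+1}-h_i$, with $h_0:=-h_1$ and $h_{n+1}:=-h_n$, and let $(\operatorname{div}f)_k:=f_k-f_{k-1}$. Then $\langle\operatorname{div}f,h\rangle=-\langle f,\nabla h\rangle$.

The operator $-\operatorname{div}\nabla$ has an orthonormal eigenbasis $\varphi^1,\dots,\varphi^n$. Here $\varphi_k^p$ is a positive multiple of $\sin(\pi p(k-\frac12)/n)$, $|\varphi_k^p|\le\sqrt2$, and the eigenvalue is $\lambda_p=4\sin^2(\pi p/2n)$.

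Finally, $Lg=a\,\mathcal N(g^2)$, where $\mathcal N$ is the symmetric operator on gap vectors given by $(\mathcal N\omega)_i:=w_i^{-1}\sum_{j:|j-i|=1}(\omega_j-\omega_i)$.

### 2.2. The midpoint coupling

Run two copies $x(t)$ and $y(t)$, possibly with different masses, on the same Poisson processes. Write

$$h:=y-x,\qquad d_i:=g_i(y)-g_i(x),\qquad u_i:=g_i(y)^2-g_i(x)^2.$$

Then

$$\|h\|_\infty\le n\langle|d|\rangle,\qquad d_iu_i\ge\max\big(g_i(x)d_i^2,\ |d_i|^3\big).\tag{4}$$

At an atom of gap $i$, the lengths of the two moves differ by $\vartheta d_i$ for some $\vartheta=\vartheta(v)\in[0,\varepsilon/2]$, and $\int\vartheta d_i\,dv=au_i$. Hence $\int\vartheta^2d_i^2\,dv\le\frac12\varepsilon a\,d_iu_i$, and

$$Lh_k=a(u_k-u_{k-1}),\qquad Lh_k^2\le2h_kLh_k+\tfrac12\varepsilon a\,(d_ku_k+d_{k-1}u_{k-1}).\tag{5}$$

**Lemma 1.** *(a) The order $g(x)\le g(y)$ is preserved, and $L\langle\omega,|d|\rangle\le a\langle\mathcal N\omega,|u|\rangle$ for every $\omega\ge0$.*

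*(b) If the masses are equal, then the order $x\le y$ is preserved, $\|h\|_\infty$ is non-increasing, and*

$$L\|h\|^2\le-(2-\varepsilon)a\langle d,u\rangle.\tag{6}$$

*(c) For all $x$ and $i$, the function $t\mapsto t^2P_tg_i^2(x)$ is non-decreasing.*

*Proof.* (a) An atom removes $\vartheta d_i$ from $w_id_i$ and adds it to $w_jd_j$ for a neighbour $j$. Since $\vartheta\le w_i$, the sign of $d_i$ is not reversed. Thus $w_i|d_i|$ decreases by $\vartheta|d_i|$, while $w_j|d_j|$ increases by at most that amount. Both claims follow.

(b) Now $d=\nabla h$, so each atom replaces some $h_k$ by a convex combination of itself and either a neighbour or 0. Summing (5) by parts gives (6).

(c) For $\lambda\ge1$, part (a) and scaling give $P_tg_i^2(x)\le P_tg_i^2(\lambda x)=\lambda^2P_{\lambda t}g_i^2(x)$. ∎

If $x\le y$ have the same mass, then $u_0\ge0\ge u_n$. So, under any Markov coupling that preserves the order, the *area* $A:=\sum_kh_k$ satisfies

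$$LA=a(u_n-u_0)\le0.\tag{7}$$

The next inequality says that, where the positions fluctuate little, $\mathbb Ed_i\,\mathbb Eu_i$ is almost non-negative on average.

**Lemma 2.** *Let $\chi_1,\dots,\chi_n\ge0$. Put $\chi_0:=\chi_1$, $\chi_{n+1}:=\chi_n$ and $\bar\chi_i:=(\chi_i+\chi_{i+1})/2$. For any two deterministic masses,*

$$\begin{aligned}\frac d{dt}\sum_k\chi_k\operatorname{Var}h_k\le{}&a\sum_iw_i\bar\chi_i\big(2\,\mathbb Ed_i\,\mathbb Eu_i-\mathbb E(d_iu_i)\big)\\&-a\sum_{i=1}^{n-1}(\chi_{i+1}-\chi_i)\operatorname{Cov}(u_i,h_i+h_{i+1}).\end{aligned}\tag{8}$$

*Proof.* By (5), the derivative is at most

$$2a\sum_k\chi_k\operatorname{Cov}(h_k,u_k-u_{k-1})+\varepsilon a\sum_iw_i\bar\chi_i\mathbb E(d_iu_i).$$

Sum by parts. For $1\le i\le n-1$, use

$$\chi_{i+1}h_{i+1}-\chi_ih_i=\bar\chi_id_i+\tfrac12(\chi_{i+1}-\chi_i)(h_i+h_{i+1}).$$

At the boundary, $d_0=2h_1$ and $d_n+2h_n$ is deterministic. Since $2-\varepsilon\ge1$, (8) follows. ∎

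### 2.3. The invariant distribution

**Proposition 1.** *There is a unique invariant distribution $\mu=\mu_n$, the image of $\nu_n$ under $x\mapsto nx$. The number $\kappa_n=\mu(g_i^2)$ does not depend on $i$, and*

$$1\le\kappa_n\le(1-\varepsilon/3)^{-2},\qquad D_n=\frac{\kappa_n}{4(3-\varepsilon)n^2}.$$

*Moreover, for all starting values of mass $n$,*

$$\big(\mathbb E\|h(t)\|^2\big)^{1/2}\le\frac{2n^3}{at},\qquad\int_0^t\mathbb E\langle g^3\rangle\,ds\le C(n^2+t).\tag{9}$$

*Proof.* The chain is Feller on a compact set, which gives existence. By (4), $\langle d,u\rangle\ge\|h\|^3/n^3$. So $q:=\mathbb E\|h\|^2$ satisfies $q'\le-aq^{3/2}/n^3$. This proves the first bound in (9), and uniqueness.

By (3), $\mu(g_i^2)$ does not depend on $i$. It is at least 1 because $\langle g\rangle=1$. For $\xi_k:=x_k-k+\frac12$ we have $\nabla\xi=g-1$, so

$$L\|\xi\|^2=2a\langle g^2\rangle-2a(1-\varepsilon/3)\langle g^3\rangle.$$

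Since $\|\xi\|\le n$ and $g^2\le g^3/3+C$, this gives the second bound in (9). It also gives $\kappa_n/(1-\varepsilon/3)=\mu\langle g^3\rangle\ge\kappa_n^{3/2}$. Finally, the distortion of $x/n$ equals $\langle g^3\rangle/(12n^2)$. ∎

### 2.4. Typical states

A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $Z\prec Z'$ if $Z\le n^\delta Z'$ w.o.p. for every $\delta>0$, and we use this notation for deterministic quantities too. These notions are uniform in all indices. A property of states is *typical* if it holds w.o.p. under $\mu$. Three facts will be used repeatedly.

1. Over a time polynomial in $n$, the stationary process w.o.p. visits only states having a given typical property. Indeed its jump chain is stationary, and the number of jumps is Poisson.

2. An event that holds w.o.p. under $\mathbb P_\mu$ holds w.o.p. under $\mathbb P_x$ for typical $x$, by Markov's inequality.

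3. A martingale $Z$ with $Z_0=0$ satisfies $\mathbb E|Z_t|^p\le C_p\mathbb E[Z]_t^{p/2}$ for $p\ge2$. This is the Burkholder–Davis–Gundy (BDG) inequality [13]. Our martingales have finite variation, run for a polynomial time, and jump only with the process, by polynomially bounded amounts. Bounds valid w.o.p. can therefore be inserted in their moments. In particular, $[Z]_t\prec B$ implies $|Z_t|\prec B^{1/2}$ for deterministic $B\ge1$.

## 3. Regularity of the invariant distribution

### 3.1. No gap is very large or very small

**Theorem 1.** *Under $\mu$, $\max_ig_i\prec1$ and $\max_i1/g_i\prec1$.*

For $b>0$ and $\tau:=n^b$, consider the statement

$$(\mathrm H_b):\qquad\forall\,\eta>0,\quad\max_i\Big|\frac1\tau\int_0^\tau g_i^2\,dt-\kappa_n\Big|\le\eta\quad\text{w.o.p. under }\mathbb P_\mu.$$

**Lemma 3.** *Assume $(\mathrm H_b)$, and put $\ell:=\tau^{1/2}$. Then typical states satisfy*

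$$\sum_{|j-i|\le\ell}g_j\le C\ell\quad\text{for all }i,\tag{10}$$

*and $(\mathrm H_{0.95b})$ holds.*

*Proof.* For $R\ge1$ define $\omega=\omega^{i,R}$ by

$$\omega_j:=\frac{\cosh(j/R)}{\cosh(i/R)}\ \ (j\le i),\qquad\omega_j:=\frac{\cosh((n-j)/R)}{\cosh((n-i)/R)}\ \ (j\ge i).$$

Then $e^{-|j-i|/R}\le\omega_j\le2e^{-|j-i|/R}$. Also $0\le(\mathcal N\omega)_j\le2\omega_j/R^2$ for $j\ne i$, and $-2/R\le(\mathcal N\omega)_i\le0$.

*Step 1: proof of (10).* The function $W:=\sum_jw_j\omega_j^{i,\ell}g_j$ satisfies $LW\ge-2ag_i^2/\ell$. Hence

$$W(x)\le\frac1\tau\int_0^\tau P_tW(x)\,dt+\frac{2a}\ell\int_0^\tau P_tg_i^2(x)\,dt.$$

For typical $x$, $(\mathrm H_b)$ bounds the time averages of all the $P_tg_j^2(x)$, and so of all the $P_tg_j(x)$, by a constant. Thus $W(x)\le C\ell$, which gives (10).

*Step 2: the squared moves in a box.* Take a block $\{k_1,\dots,k_2\}$ of at most $\ell$ points. Let $J$ be the sum of the squares of their moves during $[0,\tau]$. We claim that

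$$J\prec\ell^3.\tag{11}$$

Let $Q:=\sum_{k=k_1}^{k_2}(x_k-\hat x)^2$, where $\hat x$ is the current mean of these points. A move of $x_k$ by $\sigma$ changes $Q$ by $2(x_k-\hat x)\sigma$ plus a term in $[0,\sigma^2]$. Under (10) we have $|x_k-\hat x|\le C\ell$, $g_i\le C\ell$ and $Q\le C\ell^3$. Summation by parts then gives

$$LQ\le-2a(1-\varepsilon/3)\sum_{i=k_1-1}^{k_2}g_i^3+C\ell\,(g_{k_1-1}^2+g_{k_2}^2).$$

So, for a suitable constant $C_0$, the drift of $J+C_0Q$ is at most $C\ell(g_{k_1-1}^2+g_{k_2}^2)$ on typical states. Let $Z$ be its martingale part. By $(\mathrm H_b)$, w.o.p.

$$J\le C\ell^3+|Z_\tau|,\qquad[Z]_\tau\le C\ell^2J.$$

The BDG inequality yields $\|J\|_{L^p}\le C\ell^3+C_p\ell\|J\|_{L^p}^{1/2}$. Hence $\|J\|_{L^p}\le C'_p\ell^3$ for every $p\ge2$, which proves (11).

*Step 3: a shorter window.* Put $s:=\tau^{1.05}$ and $\tau':=\tau^{0.95}$. For the stationary process, with its filtration $(\mathcal F_t)$, consider the martingale

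$$Z_t:=\mathbb E\Big(\int_s^{s+\tau'}g_i^2\,dr\ \Big|\ \mathcal F_t\Big),\qquad0\le t\le s+\tau'.$$

For typical $x$, the average of $P_rg_i^2(x)$ over each window $[m\tau,(m+1)\tau]\subset[0,3s]$ is within $2\eta$ of $\kappa_n$. For $r\in[s,2s]$, Lemma 1(c) compares $P_rg_i^2(x)$ with the averages over the windows just before and just after $r$, up to factors $(1\mp2\tau/s)^2$. Therefore, w.o.p.,

$$|Z_0/\tau'-\kappa_n|\le3\eta.\tag{12}$$

Suppose that at time $t$ the state jumps from $x$ to $y$, the point $x_k$ moving by $\sigma$. The jump of $Z$ is then $\int_{(s-t)_+}^{s+\tau'-t}\mathbb Eu_i(r)\,dr$, computed under the midpoint coupling started from $(x,y)$. We bound it in two ways. Exchanging $x$ and $y$ if necessary, assume that $\sigma>0$, so that $h\ge0$ and $u_0\ge0\ge u_n$.

First, summing (5) over the points on either side of gap $i$ gives

$$-\sum_{j\le i}h_j(0)\le a\int_0^r\mathbb Eu_i\,dr'\le\sum_{j>i}h_j(0).$$

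So the jump of $Z$ is at most $2\sigma/a$ in absolute value.

Secondly, let $R:=(\ell s)^{1/2}=\tau^{0.775}$. If $x$ and $y$ are typical, then w.o.p. both copies have all their gaps below $C\ell$ up to time $2s$, so that $|u_j|\le C\ell|d_j|$. Lemma 1(a) with $\omega=\omega^{i,R}$ gives

$$\frac d{dr}\mathbb E\langle\omega,|d|\rangle\le\frac Cs\,\mathbb E\langle\omega,|d|\rangle+\text{negligible}.$$

By Gronwall's lemma, the jump of $Z$ is negligible when $|k-i|>R\log^2n$.

The remaining moves lie in $O\big((R/\ell)(s/\tau)\log^2n\big)$ boxes of the kind treated in Step 2. Hence $[Z]_{s+\tau'}\prec Rs=\tau^{1.825}$, and $|Z_{s+\tau'}-Z_0|\prec\tau^{0.9125}$. Together with (12) and stationarity, this proves $(\mathrm H_{0.95b})$. ∎

*Proof of Theorem 1.* We have $g_i\le2n$ and $|u_i|\le Cn^{3/2}\|h\|$. So (9) gives $|P_tg_i^2-\kappa_n|\le Cn^{-1/2}$ everywhere for $t\ge n^5$. Split $[0,n^{10}]$ into $n^5$ windows of length $n^5$. Each contributes at most $4n^7$ to $\int g_i^2\,dt$. Azuma's inequality [12], applied to the even and odd windows separately, gives

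$$\Big|\int_0^{n^{10}}(g_i^2-\kappa_n)\,dt\Big|\prec n^{9.5}.$$

This proves $(\mathrm H_{10})$. By Lemma 3, $(\mathrm H_b)$ and (10) hold for arbitrarily small $b$. In particular $\max_ig_i\prec1$.

For such a $b$, w.o.p. $g_i\ge1/2$ at some time in $[0,n^b]$. A move multiplies $g_i$ by at least $1-\varepsilon$. To be below $n^{-3b}$ at time $n^b$, the gap must therefore shrink at least $cb\log n$ times from values below $n^{-2b}$. The number of such moves is dominated by a Poisson variable with mean $n^{-b}$. So this event has probability at most $n^{-cb^2\log n}$, which is negligible. ∎

By a diagonal argument, there is a sequence $\Gamma=n^{o(1)}$ such that typical states satisfy $1/\Gamma\le g_i\le\Gamma$ for all $i$. We fix it from now on.

### 3.2. Concentration

**Theorem 2.** *If $|F(x)-F(y)|\le\sum_iw_i|g_i(x)-g_i(y)|$ for all $x,y$, then $|F-\mu(F)|\prec n^{1/2}$ under $\mu$. In particular, with $\bar x_k:=\mu(x_k)$,*

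$$\|x-\bar x\|_\infty\prec n^{1/2},\qquad\operatorname{Var}_\mu x_k\prec n.$$

*Proof.* Let $x\le y$ be typical states that differ by one move, and run the midpoint coupling up to time $n^5$. Put

$$H:=\|h\|_\infty,\qquad Q:=\sum_kh_k^2,\qquad G:=\sum_iw_id_i^2.$$

Initially the $d_i$ are non-negative up to some index and non-positive afterwards. The transfers described in the proof of Lemma 1(a) preserve this pattern. Hence $\sum_iw_i|d_i|=2H$ at all times. We claim that

$$\mathbb EH(t)\prec(1+t)^{-1/2},\qquad t\le n^5.\tag{13}$$

By (7) and the bound on squared differences preceding (5), $LA^2\le\varepsilon a\sum_iw_id_iu_i$. So, by (6), $A^2+Q$ is a supermartingale, and $\mathbb EA^2\le2\Gamma^2$. Summing the increments of $h_k^{3/2}$ from the boundary and using the Cauchy–Schwarz inequality gives $H^3\le CAG$. Therefore $Q\le AH\le CA^{4/3}G^{1/3}$, and Hölder's inequality yields

$$(\mathbb EQ)^3\le C\Gamma^4\,\mathbb EG,\qquad(\mathbb EH)^3\le C\Gamma\,\mathbb EG.$$

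By (4) and (6), $-(\mathbb EQ)'\ge a\,\mathbb EG/\Gamma$ up to a negligible term. Thus $-(\mathbb EQ)'\ge c\Gamma^{-5}(\mathbb EQ)^3$ as long as $\mathbb EQ\ge n^{-3}$, and so $\mathbb EQ(t)\prec(1+t)^{-1/2}$. For $t\ge1$, the average of $\mathbb EG$ over $[t/2,t]$ is then $\prec t^{-3/2}$. Since $H$ is non-increasing and $H(0)\le\Gamma$, (13) follows.

Now consider the martingale $Z_t:=P_{T-t}F(x(t))$ for the stationary process, with $T:=n^5$. By (9), $|Z_0-\mu(F)|\le1$. By (13), a jump at time $t$ has size $\prec(1+T-t)^{-1/2}$. W.o.p. there are at most $2n$ jumps in each interval $[m,m+1]\subset[0,T]$. Hence $[Z]_T\prec n$, and the BDG inequality concludes. ∎

### 3.3. Comparison of different sizes

Put $\rho_i:=\mu(g_i)$, so that $0\le\rho_i\le3/2$.

**Theorem 3.** *The sequence $\kappa_n$ converges, $\langle|\rho-1|\rangle\prec n^{-1/4}$, and typical states satisfy $\langle1/g\rangle\le C$.*

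*Proof.* Let $n\le n'\le2n$, $0\le l\le n'-n$ and $\lambda:=(\kappa_n/\kappa_{n'})^{1/2}$. Take $x$ stationary with $n$ points and mass $n$, and $y$ stationary with $n'$ points and mass $\lambda n'$. For $1\le i\le n-1$, let gap $i$ of $x$ and gap $i+l$ of $y$ share their Poisson processes. Define $h$, $d$ and $u$ with the indices of $y$ shifted by $l$.

Then (5) holds for $2\le k\le n-1$. So (8) holds when $\chi$ is the indicator of $\{2,\dots,n-1\}$. The choice of $\lambda$ makes $\mathbb Eu_i=0$. By Theorems 1 and 2, $\operatorname{Var}h_k\prec n$, and the two covariances that remain in (8) are $\prec n^{1/2}$ in absolute value. Integrating over $[0,n^2]$, we find a time at which $\sum_{i=1}^{n-1}\mathbb E(d_iu_i)\prec n^{1/2}$. At that time $\sum_{i=1}^{n-1}\mathbb E|d_i|\prec n^{3/4}$, by (4) and Theorem 1.

For a 1-Lipschitz function $f$, put $\alpha_i:=\mu_n(f(g_i))$ and $\alpha'_i:=\mu_{n'}(f(\lambda g_i))$. The two boundary terms being bounded, we have proved that

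$$\sum_{i=0}^n|\alpha_i-\alpha'_{i+l}|\prec n^{3/4}.\tag{14}$$

Take $n'=2n$, and use (14) with the shifts $l$ and 0. This gives $\sum_{i\le n-l}|\alpha_i-\alpha_{i+l}|\prec n^{3/4}$. Summing over $l$, we obtain $\langle|\alpha-\langle\alpha\rangle|\rangle\prec n^{-1/4}$. For any $n'\in[n,2n]$, the same bound holds for $\alpha'$, with averages taken over its own gaps. Hence (14) implies

$$|\langle\alpha\rangle-\langle\alpha'\rangle|\prec n^{-1/4}.\tag{15}$$

The choice $f(g)=g$ gives the bound on $\rho$, and $|\lambda-1|\prec n^{-1/4}$. These errors are summable along powers of 2, so $\kappa_n$ converges.

Finally, let $f_n(g):=1/\max(g,n^{-1/20})$, which is $n^{1/10}$-Lipschitz, and let $s_n:=\mu_n\langle f_n(g)\rangle$. By Theorem 1, $f_n(g_i)=f_{n'}(g_i)=1/g_i$ on typical states of either size. So (15) and the bound on $\lambda$ give $|s_n-s_{n'}|\prec n^{-3/20}$, and $(s_n)$ is bounded. Theorem 2 gives $|\langle f_n(g)\rangle-s_n|\prec n^{-2/5}$, which completes the proof. ∎

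## 4. The rate of convergence of the positions

In this section $y(t)$ starts from an arbitrary deterministic state, $x(t)$ is stationary, and they are joined by the midpoint coupling. Set

$$S_t:=\exp(2a\kappa_nt\operatorname{div}\nabla),\qquad\gamma:=2a\kappa_n\lambda_1,\qquad t_n:=\frac{\log n}{2\gamma}.$$

The operator $S_t$ has norm $e^{-\gamma t}$. Also $\gamma\sim\pi^2\varepsilon\kappa/(4n^2)$, so that $nt_n\sim m_n$.

### 4.1. Two preliminary bounds

**Proposition 2.** *(a) For $t\ge0$ and $s\ge n^2$,*

$$\mathbb E\|h(t+s)\|_\infty^2\le Ce^{-cs/n^2}\,\mathbb E\|h(t)\|^2+\text{negligible}.$$

*(b) For every $p$, $\operatorname{Var}\langle y(t),\varphi^p\rangle\le C(n+t/n)$.*

*Proof.* (a) By (4) and the Cauchy–Schwarz inequality, $\|h\|_\infty^2\le n^2\langle1/g(x)\rangle\langle d,u\rangle$. Theorem 3 and (6) then give

$$\frac d{dt}\mathbb E\|h\|^2\le-cn^{-2}\,\mathbb E\|h\|_\infty^2+\text{negligible}.$$

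Use $\|h\|\le\|h\|_\infty$ for a time $s-n^2$, and the monotonicity of $\|h\|_\infty$ for the remaining time $n^2$.

(b) By (7), a move of size $\sigma$ changes $P_r\langle\cdot,\varphi^p\rangle$ by at most $\sqrt2|\sigma|/n$, for every $r$. The martingale decomposition therefore bounds the variance by $Cn^{-1}\int_0^t\mathbb E\langle g(y)^3\rangle\,ds$. Apply (9). ∎

### 4.2. Linearization down to the scale of the fluctuations

The next theorem is the central estimate. It shows that the chain follows the linear flow $S_t$ at almost all amplitudes between $n^{1/2}$ and $n$.

**Theorem 4.** *Fix $\beta\in(0,1/4)$. The following holds for large $n$, uniformly in $y(0)$. Suppose that*

$$T\le n^2\log^2n,\qquad n^{1/2+\beta}\le\Theta\le n^{1-\beta},\qquad\mathbb E\|h(T)\|^2\le\Theta^2.$$

*Then there is a deterministic $s\in[n^2,2n^2]$ such that*

$$\mathbb E\big\|h(T+s)-S_s\,\mathbb Eh(T)\big\|^2\le n^{-\beta/30}\,\Theta^2.$$

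*Proof.* We count time from $T$, and write $\operatorname{av}$ for the time average over $[0,2n^2]$. Put

$$\theta:=\Theta/n,\qquad K:=n^{\beta/25},\qquad R:=n/K^8.$$

Let $e:=\mathbb Eh$, $r:=\mathbb Ed=\nabla e$, $f:=\mathbb Eu$ and $\mathcal D:=\mathbb E\langle d,u\rangle$. By (5), $e'=a\operatorname{div}f$.

*Step 1: a priori bounds.* By (6), $\|e\|\le\Theta$ and $\int_0^\infty\mathcal D\,dt\le\Theta^2/a$. By (4), $\|r\|^2\le\mathbb E\|d\|^2\le\Gamma\mathcal D$ up to a negligible term. Moreover,

$$|f_i|\le(2\rho_i+r_i)^{1/2}\big(\mathbb E(d_iu_i)\big)^{1/2}.$$

Since $\langle2\rho+r\rangle=2$ and $|\rho_i-1|\le1$, it follows that

$$\langle|f|\rangle\le(2\mathcal D)^{1/2},\qquad\langle|\rho-1|,|f|\rangle\le C\big(\langle|\rho-1|\rangle+\|r\|\big)^{1/2}\mathcal D^{1/2}.$$

With Theorem 3 and $\theta\le n^{-\beta}$, this gives

$$\operatorname{av}\langle|f|+|r|\rangle\prec\theta,\qquad\operatorname{av}\langle|\rho-1|,|f|+|r|\rangle\prec n^{-\beta/2}\theta.\tag{16}$$

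Next, let $V(t):=n+\mathbb E\|y-\mathbb Ey\|^2$. By Proposition 2(b), the modes $p\le n^\beta$ contribute $\prec n^{1+\beta}$ to $V$. For the other modes write $y=x+h$. The contribution of $x$ is $\prec n$ by Theorem 2, and that of $h$ is at most $Cn^{2-2\beta}\mathbb E\|d\|^2$. Since $\Theta^2\ge n^{1+2\beta}$,

$$\operatorname{av}V\prec n^{-\beta}\Theta^2.\tag{17}$$

By averaging over $s_0\in[0,n^2/K]$, we can choose $s_0$ so that the grid $s_m:=s_0+mR^2$ satisfies

$$\mathcal D(s_0)\le CK\theta^2,\qquad\sum_{m\ge0:\ s_m\le2n^2}V(s_m)\prec K^{16}n^{-\beta}\Theta^2.\tag{18}$$

Let $s$ be the first grid point after $n^2$.

*Step 2: a smooth comparison function.* Let $\Pi$ be the projection on the modes $p\le K$. For $t\ge s_0$, put $Y(t):=S_{t-s_0}\Pi e(s_0)$ and $\Psi:=\nabla Y$. Then

$$\|e(s_0)-Y(s_0)\|^2\le C(n/K)^2\|r(s_0)\|^2\prec\Theta^2/K.\tag{19}$$

The Fourier coefficients of $Y$ are bounded by $\Theta$, so

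$$|\Psi_i(t)|\le C\theta K^2,\qquad|\Psi_i(t)-\Psi_j(t')|\le C\theta K^4\Big(\frac{|i-j|}n+\frac{|t-t'|}{n^2}\Big).\tag{20}$$

Furthermore,

$$\frac d{dt}\|e-Y\|^2=-2a\langle r-\Psi,\ f-2\kappa_n\Psi\rangle.\tag{21}$$

We shall show that the integral of the right-hand side over $[s_0,s]$ is $\prec\Theta^2/K$.

*Step 3: comparison with dilated stationary copies.* For $1\le j\le n$, define

$$\chi_k^j:=e^{-|k-j|/R}\Big/\sum_{j'=1}^ne^{-|k-j'|/R}.$$

Then $\sum_j\chi_k^j=1$, $\sum_j\chi_k^j|k-j|\le CR$ and $|\log(\chi_{k+1}^j/\chi_k^j)|\le2/R$.

Fix $j$ and a window $[s_m,s_{m+1}]\subset[s_0,s]$. Put $\psi=\psi_{j,m}:=\Psi_j(s_m)$, which is $o(1)$ by (20). Let $x^*$ be a stationary process of mass $(1+\psi)n$, driven by the same Poisson processes as $y$. Let $h^*,d^*,u^*$ refer to the pair $(x^*,y)$. By scaling,

$$\mathbb Ed_i^*\,\mathbb Eu_i^*=B_i^{j,m}:=(r_i-\psi\rho_i)\big(f_i-\kappa_n(2\psi+\psi^2)\big).$$

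By Theorem 2, $\operatorname{Var}h_k^*\prec n+\operatorname{Var}y_k$.

We apply Lemma 2 with $\chi=\chi^j$. Let $\zeta_i$ be $h_i^*+h_{i+1}^*$ minus its expectation, so that $|\zeta_i|\le Cn$. By (4),

$$|u_i^*|\le2g_i(x^*)|d_i^*|+|d_i^*|^2\le2g_i(x^*)^{1/2}(d_i^*u_i^*)^{1/2}+(d_i^*u_i^*)^{2/3}.$$

Young's inequality therefore gives

$$|\chi_{i+1}-\chi_i|\,|u_i^*\zeta_i|\le\bar\chi_i\Big(d_i^*u_i^*+\frac C{R^2}\Big(g_i(x^*)+\frac nR\Big)\zeta_i^2\Big).$$

The first term is absorbed by the dissipation in (8). Since $g_i(x^*)\le K^8=n/R$ w.o.p., we obtain

$$\frac d{dt}\sum_k\chi_k\operatorname{Var}h_k^*\le2an\langle\bar\chi,B^{j,m}\rangle+\frac{CK^8}{R^2}\sum_k\chi_k\operatorname{Var}h_k^*+\text{negligible}.$$

Integrate over the window, discard the variance at its right end, and sum over $j$ and $m$. By (17) and (18),

$$-\sum_{j,m}\int_{s_m}^{s_{m+1}}\langle\bar\chi^j,B^{j,m}\rangle\,dt\prec\sum_mV(s_m)+K^{24}\operatorname{av}V\prec\frac{\Theta^2}K.\tag{22}$$

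*Step 4: replacing $\psi$ by $\Psi$.* We have

$$B^{j,m}-(r-\Psi)(f-2\kappa_n\Psi)=(\Psi-\psi\rho)\big(f-\kappa_n(2\psi+\psi^2)\big)+\kappa_n(r-\Psi)(2\Psi-2\psi-\psi^2).$$

For $t\in[s_m,s_{m+1}]$, (20) gives $\sum_j\bar\chi_i^j|\Psi_i(t)-\psi_{j,m}|\le C\theta K^{-4}$. So the absolute value of the above difference at gap $i$, averaged with the weights $\bar\chi_i^j$, is at most

$$C\theta\big(K^{-4}+K^2|\rho_i-1|+\theta K^4\big)\big(|f_i|+|r_i|+\theta K^2\big).$$

By (16) and Theorem 3, the space-time average of this expression is

$$\prec\theta^2\big(K^{-2}+K^2n^{-\beta/2}+K^4n^{-1/4}+\theta K^6\big)\le4\theta^2K^{-2}.$$

Combining this with (19), (21) and (22) gives

$$\|e(s)-Y(s)\|^2\prec\Theta^2/K.\tag{23}$$

*Step 5: the initial interval.* For each $p$,

$$|\langle e(s_0)-e(0),\varphi^p\rangle|\le\frac{Cp}n\int_0^{s_0}\langle|f|\rangle\,dt\le Cp\,\Theta K^{-1/2}.$$

Also $|\langle e(0)-S_{s_0}e(0),\varphi^p\rangle|\le Cp^2\Theta/K$. The operator $S_{s-s_0}$ multiplies mode $p$ by at most $e^{-cp^2}$. Hence $\|Y(s)-S_se(0)\|^2\le C\Theta^2/K$.

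Finally, $\mathbb E\|h(s)-e(s)\|^2\prec V(s)\prec\Theta^2/K$ by (18). With (23), the total error is $\prec n^{-\beta/25}\Theta^2$. ∎

**Corollary 1.** *For every $\eta\in(0,1)$ there is $\beta\in(0,1/4)$ such that, for large $n$:*

*(a) $\mathbb E\|h(t)\|_\infty^2\le n^{1-4\beta}$ for every $y(0)$ and every $t\ge(1+\eta)t_n$;*

*(b) for some $y(0)$, the law of $y((1-\eta)t_n)$ is at total variation distance at least $1-n^{-\beta}$ from $\mu$.*

*Proof.* Take $\beta<\eta/4$. Suppose that $\mathbb E\|h(T_0)\|^2\le\Theta_0^2$, with $\Theta_0:=n^{1-\beta}$ and $T_0=O(n^2\log n)$. Apply Theorem 4 repeatedly, setting

$$T_{j+1}:=T_j+s_j,\qquad\Theta_{j+1}:=(e^{-\gamma s_j}+n^{-\beta/60})\,\Theta_j,$$

where $s_j\in[n^2,2n^2]$ is the time it provides. Then $\mathbb E\|h(T_j)\|^2\le\Theta_j^2$. Stop at the first index $J$ with $\Theta_J<n^{1/2+\beta}$. Since $c\le\gamma s_j\le C$, we have $J=O(\log n)$ and $\Theta_j=(1+o(1))\Theta_0e^{-\gamma(T_j-T_0)}$. Therefore

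$$\Theta_J\ge cn^{1/2+\beta},\qquad T_J-T_0=(1-4\beta+o(1))\,t_n.$$

(a) By Proposition 2(a), we can take $T_0=C\beta n^2\log n$, with $C$ independent of $\beta$. By the same proposition, a further time $C\beta n^2\log n$ after $T_J$ brings $\mathbb E\|h\|_\infty^2$ below $n^{1-4\beta}$, where it remains. For small $\beta$, the total time is less than $(1+\eta)t_n$.

(b) Take $y_k(0):=\bar x_k+\frac12n^{-\beta}(n-\bar x_k)$. By Theorem 2, $T_0=0$ is allowed. Put $\alpha_j:=\langle\mathbb Eh(T_j),\varphi^1\rangle$. By uniqueness, $\mu$ is symmetric under reflection, so $\bar x_k+\bar x_{n+1-k}=n$ and $\alpha_0\ge c\Theta_0$. Theorem 4 gives $|\alpha_{j+1}-e^{-\gamma s_j}\alpha_j|\le n^{-\beta/60}\Theta_j$. Hence $\alpha_J\ge cn^{1/2+\beta}$.

The function $\langle\cdot-\bar x,\varphi^1\rangle$ thus has mean at least $cn^{1/2+\beta}$ at $y(T_J)$, and mean 0 under $\mu$. Its variance is $\prec n$ in both cases, by Proposition 2(b) and Theorem 2. Chebyshev's inequality proves the claim at time $T_J\ge(1-\eta)t_n$, and the distance to $\mu$ is non-increasing in time. ∎

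## 5. The cutoff

**Theorem 5.** *Consider the chain (1) with uniform stimuli and a fixed step $\varepsilon\in(0,1)$. Let $m_n$ be given by (2). For every $\eta\in(0,1)$ there is $c=c(\varepsilon,\eta)>0$ such that, for large $n$,*

$$\operatorname{dist}_n\big(\lfloor(1-\eta)m_n\rfloor\big)\ge1-n^{-c},\qquad\operatorname{dist}_n\big(\lceil(1+\eta)m_n\rceil\big)\le n^{-c}.$$

The midpoint coupling brings two copies close together, but we now need them to meet. To this end, describe a move by its *target*. The point $x_k$ jumps to $z$ with intensity $dz/\varepsilon$ on the interval

$$I_k(x):=\big(x_k-\varepsilon g_{k-1}/2,\ x_k+\varepsilon g_k/2\big].$$

Both endpoints are non-decreasing functions of $x$. The set $I(x):=\{(k,z):z\in I_k(x)\}$ has measure $\varepsilon n$ for every $x$. We use two couplings.

- **The target coupling.** All copies use one Poisson process on $\mathbb R_+\times\{1,\dots,n\}\times[0,n]$, with intensity $1/\varepsilon$. At an atom $(t,k,z)$, each copy with $z\in I_k(x)$ sets $x_k:=z$.

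- **The synchronous coupling.** Two copies jump together at rate $n$, and the move of $x$ is uniform on $I(x)$. If it belongs to $I(y)$, then $y$ makes the same move. Otherwise $y$ makes an independent move, uniform on $I(y)\setminus I(x)$.

Both preserve the order $x\le y$. Indeed, a target in $I_k(x)\setminus I_k(y)$ is at most the left endpoint of $I_k(y)$, and a target in $I_k(y)\setminus I_k(x)$ is at least the right endpoint of $I_k(x)$.

**Lemma 4.** *Let $\eta$ and $\beta$ be as in Corollary 1. Under either coupling, two copies started from any ordered states coincide at time $(1+\eta)t_n+2n^2$ with probability at least $1-Cn^{-\beta}$.*

*Proof.* Put $T:=(1+\eta)t_n$ and $\delta:=\beta/8$. Call a state $z$ *good* if

$$\min_ig_i(z)\ge n^{-\delta},\qquad\|z-\bar x\|_\infty\le n^{1/2+\delta}.$$

First consider a single copy, joined to a stationary one by the midpoint coupling. Corollary 1(a) gives $\mathbb P(\|h(t)\|_\infty>n^{1/2})\le n^{-4\beta}$ for $t\ge T$. With (4) and (6), it also gives

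$$\int_T^{T+2n^2}\mathbb E\max_id_i^2\,dt\le2n\int_T^{T+2n^2}\mathbb E\|d\|^2\,dt\prec n^{2-4\beta}.$$

By Theorems 1 and 2 and Markov's inequality, the expected time spent in bad states during $[T,T+2n^2]$ is at most $n^{2-\beta}$. This statement concerns one copy only, so it holds under any coupling.

Now let $x\le y$ be the two copies of the lemma, with $h=y-x$ and area $A$. The expectation of $A$ depends only on the marginal laws, so $\mathbb EA(T)\le2n^{3/2-2\beta}$. By (7), $A$ is a non-negative supermartingale. Therefore, outside an event of probability $Cn^{-\beta}$:

- $A\le A_*:=n^{3/2-\beta}$ at all times after $T$;
- both copies are good during at least half of $[T,T+n^2]$, and during at least half of $[T+n^2,T+2n^2]$.

Suppose that both copies are good and that $0<A\le A_*$. Put $\sigma_0:=\varepsilon n^{-\delta}/4$. The left endpoints of $I_k(x)$ and $I_k(y)$ differ by at least $(1-\varepsilon)h_k$. So the leftmost part of $I_k(x)$, of length $\min((1-\varepsilon)h_k,\sigma_0)$, lies outside $I_k(y)$. A target there displaces $x_k$ by some $\sigma\le-\sigma_0$. Since $h_k\le2n^{1/2+\delta}$, such moves have total rate at least $cn^{-1/2-2\delta}A$.

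Each of these moves changes $A$ by at least $\sigma_0/2$ in absolute value, with conditional probability at least $1/3$. This is clear for the target coupling, where $y$ stays put. In the synchronous coupling, given which point of $y$ moves, its displacement $\sigma'$ is uniform on an interval whose right endpoint is non-negative. If this interval meets $(\sigma-\sigma_0/2,\sigma+\sigma_0/2)$, it contains $(\sigma+\sigma_0/2,0)$, which has length at least $\sigma_0/2$. So $\mathbb P(|\sigma'-\sigma|\ge\sigma_0/2)\ge1/3$.

Use (7) and the identity

$$\sqrt{A'}-\sqrt A=\frac{A'-A}{2\sqrt A}-\frac{(\sqrt{A'}-\sqrt A)^2}{2\sqrt A}.$$

They show that $L\sqrt A\le0$ always and that, in the situation just described,

$$L\sqrt A\le-cn^{-1/2-2\delta}A\cdot\frac{\sigma_0^2}{A_*\sqrt A}\le-cn^{-2+\beta/2}\sqrt A.$$

So $\sqrt{A(t)}\exp(cn^{-2+\beta/2}\Lambda_t)$ is a supermartingale, where $\Lambda_t$ is the time spent since $T$ with both copies good and $A\le A_*$. It follows that $A(T+n^2)\le n^{-10}$ with probability at least $1-Cn^{-\beta}$.

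Moves that are not common to both copies occur at rate at most $CA$. Given $A(T+n^2)\le n^{-10}$, the probability of such a move during the next $n^2$ units of time is therefore $O(n^{-8})$. On the other hand, each $x_k$ moves at rate at least $n^{-\delta}$ while $x$ is good. So every point moves during that interval, outside an event of probability $Cn^{-\beta}$. A common move of the $k$th point makes $x_k=y_k$, and later common moves keep this equality. ∎

*Proof of Theorem 5.* Apply Corollary 1 and Lemma 4 with $\eta/2$ in place of $\eta$, and recall that $nt_n\sim m_n$.

At time $t=(1-\eta/2)t_n$, the distance of the continuous-time process from equilibrium is at most $\operatorname{dist}_n(m)+\mathbb P(N_t<m)$, because $\operatorname{dist}_n$ is non-increasing. For $m=\lfloor(1-\eta)m_n\rfloor$ the last term is negligible. Corollary 1(b) gives the lower bound.

For the upper bound, couple an arbitrary state synchronously with the maximal state $(n,\dots,n)$. Up to the factor $n$, the two jump chains are copies of (1), and they share one step counter. At time $(1+\eta/2)t_n+2n^2$, this counter is w.o.p. less than $(1+\eta)m_n$. By Lemma 4, the laws after $\lceil(1+\eta)m_n\rceil$ steps from any two starting values are within $Cn^{-\beta}$ of each other. Integrate one starting value against $\nu_n$. ∎

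**Remarks.** (*a*) The expression of $m_n$ through the distortion, announced in Section 1, follows from Proposition 1.

(*b*) Since $\kappa\ge1$, the explicit number $(1+\eta)\,2n^3\log n/(\pi^2\varepsilon)$ of iterations is always sufficient for large $n$. It exceeds $(1+\eta)m_n$ by a factor of at most $(1-\varepsilon/3)^{-2}$.

## 6. Applications to simulation

### 6.1. The bias of the Monte Carlo method

Let $F$ be a functional of the path such that $\phi(x):=\mathbb E_x(F)$ is bounded, and let $m:=\lceil(1+\eta)m_n\rceil$. The largest total variation distance between the laws from two starting values is submultiplicative in time. So Theorem 5 gives, for every $x$ and every $j\ge1$,

$$\big|\mathbb E_xF(X^{jm},X^{jm+1},\dots)-\mathbb E_{\nu_n}(F)\big|\le(\sup\phi-\inf\phi)\,(2n^{-c})^j.$$

Conversely, after a preliminary run of $\lfloor(1-\eta)m_n\rfloor$ iterations, there are a starting value and a set $B$ for which the bias of $F=\mathbf 1_{\{X^0\in B\}}$ tends to 1.

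For $n=10$ and $\varepsilon=0.1$, formula (2) lies between 4300 and 4700. This may be compared with the threshold of 5000 observed in [1]. The agreement is only indicative, since $n$ is small and the runs in [1] did not start from the worst state.

### 6.2. Removing the bias

Let $\Phi$ be the random map produced by the target coupling over a time $t:=(1+\eta)t_n$. It is monotone. So it is constant as soon as it takes the same value at $(0,\dots,0)$ and $(n,\dots,n)$, which can be checked by following two trajectories. We apply the method of Propp and Wilson [18].

**Theorem 6.** *Under the assumptions of Theorem 5, let $\Phi_1,\Phi_2,\dots$ be independent copies of $\Phi$, and let $J$ be the first index for which $\Phi_J$ is constant. For large $n$,*

$$\mathbb P(J=1)\ge1-n^{-c},$$

*and the value of $n^{-1}\Phi_1\circ\dots\circ\Phi_J$ has exactly the law $\nu_n$. On the other hand, no coupling of all starting values merges them by time $(1-\eta)t_n$ with probability greater than $n^{-c}$.*

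*Proof.* The first assertion is Lemma 4, applied with $\eta/2$. In particular, $J$ is almost surely finite. If $\xi$ has law $\mu$ and is independent of the maps, then $\Phi_1\circ\dots\circ\Phi_j(\xi)$ has law $\mu$ for every $j$. For $j\ge J$ it equals the value of $\Phi_1\circ\dots\circ\Phi_J$, which proves the second assertion. The last one follows from Corollary 1(b) and the coupling inequality. ∎

Independent repetitions provide exactly stationary starting values. They therefore give an unbiased Monte Carlo estimate of $\mathbb E_{\nu_n}(F)$ for every integrable stopping functional $F$.

## 7. Conclusion

For uniform stimuli on an interval and any fixed step $\varepsilon\in(0,1)$, the CLVQ algorithm with $n$ points has a cutoff at $2n^3\log n/(\pi^2\varepsilon\kappa)$ iterations. Its invariant distribution can be sampled exactly on the same time scale. The slow convergence has a diffusive origin: each point moves about once in $n$ iterations, and a perturbation needs about $n^2$ such rounds to cross the interval.

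We have not determined the width of the cutoff window, and we have no closed formula for $\kappa(\varepsilon)$. Non-uniform stimuli are not covered either, since the exact scaling and the midpoint coupling both use uniformity. In higher dimension the order structure is lost as well, and a different approach seems necessary.
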